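# Fast Exact $k$-Nearest Neighbour Search on Integer Data of Low Algebraic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for exact $k$-nearest neighbour search in terms of intrinsic dimensionality, including that of Dynamic Continuous Indexing, assume that the distances from the query to the data are well spread. We remove this assumption for data lying exactly on an unknown algebraic set in $\mathbb R^d$ of dimension $d'$ and degree at most $A^{d'}$. Data and queries have $b$-bit integer coordinates. For every fixed integer $L\ge1$, we give an index of linear size that, with high probability, returns the exact $k$-nearest neighbours of any given query in time $\tilde O(d(k+A^Ln^{1-1/d'}))$. It is built in time $\tilde O(dn^{1+O(1/L)})$ and supports non-adaptive updates in amortized time $\tilde O(dn^{O(1/L)})$. The hidden factors are polynomial in $b$ and $\log(nd)$ and do not depend on $d'$. One ingredient applies to all $b$-bit data: any ordering of the points that is crossed at most $\kappa$ times by each sphere around the query can be searched, with high probability, in time $\tilde O(d(k+\kappa))$.

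## 1 Introduction

High-dimensional data often have few degrees of freedom, and a long line of work tries to make the cost of exact nearest neighbour search depend on this intrinsic dimensionality. Li & Malik (2016) proposed Dynamic Continuous Indexing (DCI), which stores orderings of the points instead of cells of the space. For $n$ points of ambient dimension $d$ and intrinsic dimension $d'$, they state a query time of roughly $dk(n/k)^{1-1/d'}$, with linear space, fast construction and dynamic updates.

That bound depends on the query as well as on the data. It requires the number of points in a ball around the query to grow slowly with the radius. To cover all queries, Li & Malik impose this condition at every point of $\mathbb R^d$. However, no set of more than $2k$ points satisfies it everywhere, because all points look almost equidistant from far away. Imposing it only at the data points is not enough either. As Section 4 shows, datasets with constant expansion rate can encode arbitrary high-dimensional instances. This leaves a basic question: is there a natural kind of low dimensionality, a property of the data alone, under which *every* query can be answered exactly in time about $dn^{1-1/d'}$?

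We show that, for inputs of bounded precision, low *algebraic* dimension suffices. Instead of counting points as a radius grows, we count linearly independent polynomials on the dataset as their degree $t$ grows, and require the count to be at most $(At)^{d'}$. This holds for points on a $d'$-dimensional variety, for sparse combinations of dictionary atoms, and for outputs of a ReLU network with $d'$ inputs. For $b$-bit integer data and queries and any fixed $L$, we obtain a randomized index with the following costs.

| Query | Space | Construction | Update (amortized) |
|---|---|---|---|
| $\tilde O(d(k+A^Ln^{1-1/d'}))$ | $O(dn)$ words | $\tilde O(dn^{1+c/L})$ | $\tilde O(dn^{c/L})$ |

Here $c$ is an absolute constant, and no factor depending on $d'$ is hidden. The algorithm receives only the points, and is not told $A$, $d'$ or the model that generated them. The query may be far from the data and may be equidistant from any number of points.

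The static index is a single ordering of the data, annotated with random sums. It rests on two results. First, random one-dimensional projections can show that a stretch of the ordering contains no near neighbour without reading it. This turns the crossing number of any ordering into a running time, in any ambient dimension. Second, an ordering with small crossing number can be computed deterministically by linear algebra, without listing any spheres.

## 2 Related Work

The method of Karger & Ruhl (2002) and cover trees (Beygelzimer et al., 2006; Elkin & Kurlin, 2023) are exact, but their running times depend on the expansion rate of the dataset together with the query. The analyses of randomized partition trees (Dasgupta & Sinha, 2015), DCI and Prioritized DCI (Li & Malik, 2017) also depend on the distances from the query. Bounded doubling dimension gives approximate answers (Krauthgamer & Lee, 2004; Giliberti et al., 2026). The high-dimensional range counting structure of Kalavas & Psarros (2026) is also approximate, and its cost depends on the number of points near the query sphere.

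Range searching provides worst-case guarantees when the ambient dimension is constant. With linear space, query time about $n^{1-1/d}$ is known for simplices (Matoušek, 1992; Chan, 2012) and, by polynomial partitioning, for semialgebraic ranges (Agarwal et al., 2013; Matoušek & Patáková, 2015). These are the results closest to our main bound. They can be applied to a variety if a parametrization of constant dimension and degree is supplied, along with the parameters of each point. To our knowledge, no such bound was known for an unknown variety with costs polynomial in $d$.

Chazelle & Welzl (1989) showed that an ordering with small crossing number gives a tree in which range queries visit few nodes. The count of nodes omits the cost of deciding whether a range splits a node, which is the obstacle in high dimensions. Fotakis et al. (2025) learn such trees from sample queries and use neural networks, without a guarantee, for this decision. Theorem 3 supplies a provable substitute. General constructions of such orderings (Chazelle & Welzl, 1989; Har-Peled, 2009; Csikós & Mustafa, 2022) work from a list of ranges, and balls can define $n^{\Omega(d)}$ different ranges.

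We borrow several tools. The search combines branch and bound (Fukunaga & Narendra, 1975) with the Cauchy sketch of Indyk (2006). The construction uses rational approximation in the manner of Newman (1964), and Beckermann & Townsend (2017) make a related use of rational functions to bound singular values. Lemma 13 is a coarse form of the known alternative between radial isotropic position and a dense subspace (Forster, 2002; Hardt & Moitra, 2013). Lemma 15 uses the entrywise power argument of Alon (2009). Insertions follow Bentley & Saxe (1980).

## 3 Algorithm

The dataset $D$ is a set of $n\ge2$ points in $\mathbb Z^d$. All coordinates of data and queries are integers of absolute value at most $2^b$, and $\epsilon\in(0,1/2)$ is the permitted failure probability. A machine word has $\Theta(b+\log(nd/\epsilon))$ bits. The notation $\tilde O$ hides a polynomial in $b$ and $\log(nd/\epsilon)$. Where the fixed parameter $L$ appears, this polynomial has degree $O(L)$ and depends only on $L$. Put

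$$\beta=2b+2+\lceil\log_2d\rceil,\qquad \Lambda=\lceil\log_2n\rceil+1,\qquad \nu=4\Lambda(\beta+1).$$

Let $\phi(p)=(1,p,\|p\|_2^2)$. A *score* is a function $g(p)=\langle w,\phi(p)\rangle$, where $w$ has $O(\beta)$-bit integer entries and $0\le g\le2^\beta$ on $D$. The squared distance to a query $q$ is the score $g_q$ with $w=(\|q\|_2^2,-2q,1)$.

A *cut* is a pair $(g,\tau)$, where $g$ is a score and $\tau\in\mathbb Z+\frac12$ lies in $(0,2^\beta)$. It *splits* a set if $g$ takes values on both sides of $\tau$ on that set. For an ordering $p_1,\dots,p_n$ of $D$, the *crossing number* $\kappa(g)$ is the maximum over $\tau$ of the number of pairs $\{p_i,p_{i+1}\}$ split by $(g,\tau)$.

Given an ordering, we divide it into $\lceil n/\ell\rceil$ intervals of at most $\ell$ points, where $\ell=\Theta(\log(n/\epsilon))$ is odd. These are the leaves of a balanced binary tree, whose nodes we identify with intervals. Each node $I$ stores its size, its first and last points, and the $\ell$ *sketches*

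$$z_I^j=\sum_{i:\ p_i,p_{i+1}\in I}\xi_i^j\,\big(\phi(p_{i+1})-\phi(p_i)\big),\qquad j\in[\ell].$$

The multipliers $\xi_i^j$ are independent. Each is $4$ times a standard Cauchy variable, rounded to the nearest integer. If $n<\ell$, we store no sketches and answer queries by scanning. For a score with coefficient vector $w$, define

$$\operatorname{est}(I)=\operatorname*{median}_{j\in[\ell]}|\langle w,z_I^j\rangle|,\qquad \operatorname{key}(I)=g(\operatorname{first}(I))-\operatorname{est}(I).$$

Algorithms 1 and 2 give the two procedures. The function $H_X$ is defined in Section 3.2, and PARTITION is the procedure of Lemma 6.

> **Algorithm 1** CONSTRUCT$(D,L)$
>
> 1. Set $X\leftarrow D$. Let $T$ be the graph on $D$ with no edges.
> 2. While $|X|>1$:
>    - Set $R\leftarrow(|X|/2)^{1/L}$. Let $J$ be the largest positive integer with $8\Lambda^2H_X(6\Lambda\nu J)\le R$, or $0$ if there is none.
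>    - Start with the single part $X$. In each of $L$ rounds, replace every part $X'$ by the parts of PARTITION$(X',J)$.
>    - Choose a representative of each part and join it in $T$ to the other points of that part. Replace $X$ by the set of representatives.
> 3. Order $D$ by a preorder traversal of the tree $T$, and compute the sketches.

> **Algorithm 2** QUERY$(g,k)$
>
> To *examine* a point is to compute its score, if this has not been done already. Let $\theta$ be the $k$-th smallest score among examined points, or $\infty$ if there are fewer than $k$.
>
> 1. Put the root in a priority queue ordered by key, and examine its first point.
> 2. While the queue contains a node with key less than $\theta$, remove a node of smallest key and *expand* it:
>    - If it is a leaf, examine all its points.
>    - Otherwise, put its children in the queue and examine their first points.
> 3. Return $k$ examined points of smallest score.

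### 3.1 Properties of Randomly Projected Increments

The results of this section hold for any dataset and any ordering. Fix a score $g$. Let $\operatorname{TV}(I)$ be the sum of $|g(p_{i+1})-g(p_i)|$ over consecutive pairs in $I$. No score in $I$ differs from the first by more than $\operatorname{TV}(I)$. The number $\langle w,z_I^j\rangle$ is a random one-dimensional projection of the vector of these increments, and it takes $O(d)$ time to compute however long $I$ is.

**Lemma 1.** *With probability at least $1-\epsilon$, every node $I$ satisfies $\operatorname{TV}(I)\le\operatorname{est}(I)\le9\operatorname{TV}(I)$.*

*Proof.* Before rounding, $\langle w,z_I^j\rangle$ is distributed as $4\operatorname{TV}(I)C_j$, where the $C_j$ are independent standard Cauchy variables. Rounding changes it by at most $\operatorname{TV}(I)/2$. The events $|C_j|<1/2$ and $|C_j|>2$ each have probability $\frac2\pi\arctan\frac12<0.3$. By Hoeffding's inequality, the median of the $|C_j|$ lies in $[1/2,2]$ except with probability $2e^{-0.08\ell}$. When it does, $\operatorname{est}(I)$ lies between $1.5\operatorname{TV}(I)$ and $8.5\operatorname{TV}(I)$. Take a union bound over the fewer than $2n$ nodes. ∎

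In an implementation, we truncate each multiplier at $\operatorname{poly}(n/\epsilon)$ and sample it to within total variation distance $\epsilon/(2n\ell)$ of its ideal law. Every stored number then occupies $O(1)$ words. The lemma still holds if $\ell$ is chosen for failure probability $\epsilon/2$.

A node cannot be discarded when its variation is comparable to its distance from the threshold of interest. To count such nodes, we measure variation on a logarithmic scale. For $s\in[0,2^\beta]$, let

$$\psi_s(y)=\int_s^y\frac{da}{1+|a-s|},\qquad \operatorname{LV}(s)=\sum_{i<n}\big|\psi_s(g(p_{i+1}))-\psi_s(g(p_i))\big|.$$

**Lemma 2.** *We have $\operatorname{LV}(s)\le2(\beta+1)\kappa(g)$. In any family of disjoint intervals, at most $11\operatorname{LV}(s)$ intervals satisfy both $\operatorname{TV}(I)>0$ and $|g(\operatorname{first}(I))-s|\le9\operatorname{TV}(I)$.*

*Proof.* Each non-integer $a$ lies between the scores of at most $\kappa(g)$ consecutive pairs. Hence

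$$\operatorname{LV}(s)\le\kappa(g)\int_0^{2^\beta}\frac{da}{1+|a-s|}\le2(\beta+1)\kappa(g).$$

Suppose $I$ satisfies the two conditions. Scores are integers, so $\operatorname{TV}(I)\ge1$. All scores in $I$ are within $10\operatorname{TV}(I)$ of $s$, and on this range $\psi_s'\ge1/(11\operatorname{TV}(I))$. The pairs in $I$ therefore contribute at least $1/11$ to $\operatorname{LV}(s)$. ∎

**Theorem 3.** *Fix an ordering of $D$ and a score $g$, and let $g_{(k)}$ be the $k$-th smallest score. With probability at least $1-\epsilon$, the following hold.*

*(a) Algorithm 2 returns $k$ points of smallest score, with ties broken arbitrarily, in time $\tilde O(d(k+\operatorname{LV}(g_{(k)})))\le\tilde O(d(k+\kappa(g)))$.*

*(b) For any cut $(g,\tau)$, the points with $g<\tau$ can be counted exactly in time $\tilde O(d(1+\kappa(g)))$.*

*Proof.* Assume the event in Lemma 1. Then $\operatorname{key}(I)$ is a lower bound on all scores in $I$.

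(a) Every unexamined point lies in a node of the queue. At termination, all such points have score at least $\theta$, so the output is correct.

Every expanded node has key at most $g_{(k)}$. If $\theta=g_{(k)}$, this follows from the loop condition. If $\theta>g_{(k)}$, some point of score at most $g_{(k)}$ is unexamined, and the queued node containing it has key at most $g_{(k)}$.

Consider the expanded nodes at one depth, which are disjoint. Writing $x=\operatorname{first}(I)$, we divide them into three classes.

- If $g(x)<g_{(k)}$, there are fewer than $k$ possibilities for $x$.
- If $g(x)\ge g_{(k)}$ and $\operatorname{TV}(I)=0$, then $g(x)=\operatorname{key}(I)=g_{(k)}<\theta$. When the last such node is expanded, fewer than $k$ points of score at most $g_{(k)}$ have been examined. These include the first points of all such nodes.
- If $g(x)\ge g_{(k)}$ and $\operatorname{TV}(I)>0$, then $0\le g(x)-g_{(k)}\le\operatorname{est}(I)\le9\operatorname{TV}(I)$. By Lemma 2, there are at most $11\operatorname{LV}(g_{(k)})$ such nodes.

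There are $O(\Lambda)$ depths, and each expansion takes time $\tilde O(d)$.

(b) Descend from the root. If $|g(\operatorname{first}(I))-\tau|>\operatorname{est}(I)$, all of $I$ is on the same side of $\tau$ as its first point, so we count or discard it. Otherwise we visit its children, or scan it if it is a leaf. In this second case, $\frac12\le|g(\operatorname{first}(I))-\tau|\le9\operatorname{TV}(I)$. Lemma 2 with $s=\tau$ bounds the number of such nodes at each depth. ∎

### 3.2 Algebraic Dimension

We now describe the datasets for which we can make $\kappa(g)$ small for all scores at once.

**Definition 4.** For a finite nonempty set $X\subset\mathbb R^d$, the *Hilbert function* $H_X(t)$ is the dimension of the space of functions on $X$ given by real polynomials of degree at most $t$.

**Definition 5.** A dataset $D$ has *algebraic growth* $(A,d')$, where $A,d'\ge1$, if $H_D(t)\le(At)^{d'}$ for all integers $t\ge1$.

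This property passes to subsets and puts no restriction on data density. If $D$ is covered by $s$ images of $\mathbb R^{d'}$ under polynomial maps of degree at most $\Delta\ge1$, substitution gives $H_D(t)\le s(\Delta t+1)^{d'}$. We may then take $A=2\Delta s^{1/d'}$. The first two examples below are of this kind.

- If each point is a linear combination of $d'$ out of $M$ fixed vectors, then $s\le M^{d'}$ and $A=2M$.
- Suppose the points are outputs of a ReLU network with $d'$ inputs, $h$ hidden layers of width $W$, and an affine output layer. Each hidden layer divides each linear region into at most $(W+1)^{d'}$ regions, so $A=2(W+1)^h$.
- On an irreducible variety of dimension $d'$ and degree $\delta$, the polynomials of degree at most $t$ span a space of dimension at most $\delta\binom{t+d'}{d'}$ (Chardin, 1989). Hence $A=2\delta^{1/d'}$ suffices for any algebraic set of dimension at most $d'$ whose components have total degree $\delta$.

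### 3.3 Query-Independent Version

Algorithm 1 uses no information about future queries. Its main step is the following partition of the points. Proofs for this section and the next are in the supplementary material.

**Lemma 6.** *Let $X\subseteq D$ be nonempty and let $J\ge0$ be an integer. A deterministic procedure* PARTITION$(X,J)$ *divides $X$ into at most $8\Lambda^2H_X(6\Lambda\nu J)$ parts, and into one part if $J<2\Lambda$. For every cut, the parts that it splits contain at most $1024\Lambda^2|X|/(J+1)$ points in total. The running time is $d|X|$ times a fixed polynomial in $H_X(6\Lambda\nu J)$, $J+1$, $\beta$ and $\Lambda$.*

The idea is as follows. The Hilbert function is bounded by $n$, so there is a degree at which it grows slowly. We represent each point by the values of a basis of the polynomials of that degree. Slow growth forces the vectors on the two sides of any cut to be almost orthogonal, except within a subspace of small dimension. After a reweighting, few vectors can have a large component in that subspace. Groups of almost parallel vectors are therefore rarely split. The Hilbert function at a slightly larger degree bounds the number of groups.

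In the next four theorems, $L\ge1$ is a fixed integer, $D$ has algebraic growth $(A,d')$, and $c$ and $C$ are absolute constants.

**Theorem 7.** *The ordering computed by Algorithm 1 is deterministic. For every score $g$, it satisfies*

$$\kappa(g)\le4\Lambda\,(CA\beta\Lambda^6)^L\,n^{1-1/d'}.$$

**Theorem 8.** *For every query $q\in\mathbb Z^d\cap[-2^b,2^b]^d$ and every $k\le n$, with probability at least $1-\epsilon$, Algorithm 2 returns the exact $k$-nearest neighbours of $q$ in time $\tilde O(d(k+A^Ln^{1-1/d'}))$.*

**Theorem 9.** *The index is constructed in time $\tilde O(dn^{1+c/L})$ and occupies $O(dn)$ words.*

**Theorem 10.** *Consider a sequence of operations chosen independently of the random bits of the index, during which the dataset always has algebraic growth $(A,d')$. Insertions and deletions can be performed in amortized time $\tilde O(dn^{c/L})$, where $n$ is the current size. The guarantee of Theorem 8 for each query and the space bound of Theorem 9 are preserved.*

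With $L=1$, the query time is linear in $A$, and the construction time is a polynomial whose degree depends on neither $d$ nor $d'$. Larger $L$ brings the construction time close to linear.

### 3.4 Query-Dependent Version

Noisy data need not have small algebraic growth, but may still have a good ordering for the queries that occur. Such an ordering can be learned by the sampling method of Fotakis et al. (2025), and Theorem 3 converts its quality into a running time.

**Theorem 11.** *Let $D$ be any $b$-bit dataset, fix $k$, and let $\mu$ be any distribution on $b$-bit queries. Let $\kappa^*$ be the minimum of $\mathbb E_{q\sim\mu}\,\kappa(g_q)$ over all orderings of $D$. From $\tilde O(n)$ independent samples of $\mu$, one can compute an ordering in polynomial time such that, with probability at least $1-\epsilon$, the first time bound in Theorem 3(a) has mean $\tilde O(d(k+\kappa^*))$ over $q\sim\mu$.*

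## 4 Consequences and Limitations

**Comparison with partition trees.** Take any rooted tree whose leaves are the data points. A ball query visits the root and the children of every node that the ball splits. Suppose every ball centred at $q$ visits at most $v$ nodes. The visited nodes that are not split divide the leaf order into at most $v$ intervals, each on one side of the sphere. Thus $\kappa(g_q)\le v$ for the leaf order. By Theorem 3, we can count the points in any such ball in time $\tilde O(dv)$, whatever the shapes of the tree's cells.

**Other queries.** The score $2^{\beta-1}-\langle q,p\rangle$ gives exact maximum inner product search with the same bounds.

We can also map arbitrary points of $\mathbb Z^{d'}$ to their monomials of degree at most $\Delta$. The image has growth $(2\Delta,d')$, and polynomial inequalities become cuts. For fixed $d'$ and $\Delta$, and $O(\log n)$-bit coordinates and coefficients, we can therefore count the points satisfying a polynomial inequality in time $O(n^{1-1/d'}\log^{O(L)}n)$. The power of the logarithm is independent of $d'$, unlike in Agarwal et al. (2013). Their structure, however, accepts real inputs and never errs.

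**Metric dimension is not enough.** Global relative sparsity $(k,\gamma)$ (Li & Malik, 2016) requires that multiplying the radius of any ball with at least $k$ points by $\gamma$ at most doubles its population. Take a distant centre whose distances to the data are distinct, and a ball around it containing exactly $k$ points. If $\gamma>1$ and the centre is far enough away, the enlarged ball contains all $n$ points. Hence $n\le2k$. The next statement concerns the weaker assumption made only at the data points.

**Proposition 12.** *Minimum inner product search on arbitrary vectors $x_1,\dots,x_n\in\{0,1\}^d$, with queries in $\{0,1\}^d$, reduces to exact nearest neighbour search on $n$ points of $\mathbb Z^{d+1}$ with $b=O(\log(nd))$, constant expansion rate and constant doubling dimension.*

*Proof.* Let $p_i=(di,x_i)$. Then $d|i-j|\le\|p_i-p_j\|_2\le\sqrt2\,d|i-j|$, which gives the last two properties. For $y\in\{0,1\}^d$, put $q=(0,-Ky)$ with $K=(dn)^2+d$. We have

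$$\|p_i-q\|_2^2=\big(d^2i^2+\|x_i\|_2^2\big)+2K\langle x_i,y\rangle+K^2\|y\|_2^2.$$

The first term lies in $[0,K]$, so a nearest neighbour minimizes $\langle x_i,y\rangle$. ∎

**Limitations.** The points in Proposition 12 lie close to a line. Extending Theorem 8 to data that are merely close to a variety would therefore mean solving the unrestricted problem. Our query bound improves on exhaustive search only when $n^{1/d'}$ exceeds $A^L$ by the hidden polylogarithmic factor. We have not optimized that factor and make no empirical claims.

The exponent in Theorem 7 is optimal, by the standard grid example. In any ordering of $[s]^{d'}$, each consecutive pair is split by one of the $d'(s-1)$ axis-parallel cuts. One of these cuts therefore splits at least $n^{1-1/d'}/d'$ pairs. This is a lower bound on crossing numbers and does not apply to general data structures.

## 5 Conclusion

For bounded-precision data of algebraic growth $(A,d')$, the exponent $1-1/d'$ proposed for DCI can be attained for every query, with high probability. The index has linear size, supports updates, and has costs nearly linear in the ambient dimension. The additional factors are $A^L$ and polylogarithmic terms, and the index needs no description of the set on which the data lie. Whether the dependence on precision can be removed, and whether updates can be made polylogarithmic, remain open.

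---

# Supplementary Material

We establish three auxiliary lemmas and then prove the results of Sections 3.3 and 3.4. The lemmas share the following notation.

Let $Y\subseteq D$ have $m\ge1$ points, let $t\ge1$, and put $N=H_Y(\nu t)$. Choose $N$ monomials that form a basis for the polynomials of degree at most $\nu t$ on $Y$. Let $v_x\in\mathbb Z^N$ list their values at $x$. For nonempty $F\subseteq Y$, the vectors $\{v_x\}_{x\in F}$ have rank $H_F(\nu t)$.

Given weights $\omega_x>0$, define

$$M=\sum_{x\in Y}\omega_xv_xv_x^\top,\qquad u_x=\sqrt{\omega_x}\,M^{-1/2}v_x,$$

so that $\sum_xu_xu_x^\top=I_N$. Call $x$ *heavy* if $\|u_x\|^2\ge\lambda$, where $\lambda=N/(8m)$, and *light* otherwise.

**Lemma 13.** *Let $0<\delta<1/2$. In time $m\cdot\operatorname{poly}(N,t,\beta,\Lambda)$, given the vectors $v_x$, one can find either*

*(i) weights for which at least $\delta m$ points are heavy, or*

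*(ii) a set $F\subseteq Y$ with $|F|\ge(1-2\delta)m$ and $H_F(\nu t)\le N/2$.*

*Proof.* Start with unit weights. The corresponding matrix $M_0$ is integral and positive definite, so $\det M_0\ge1$. Run $K=16(\lceil\log_2\det M_0\rceil+1)$ rounds. In each round, stop with outcome (i) if at least $\delta m$ points are heavy. Otherwise double the weight of every light point.

Suppose we never stop. Each round multiplies $\det M$ by

$$\det\Big(I_N+\sum_{x\text{ light}}u_xu_x^\top\Big)\le\exp\Big(\sum_{x\text{ light}}\|u_x\|^2\Big)\le e^{N/8}\le2^{3N/16}.$$

At the end, therefore, $\log_2\det M\le K/16+3NK/16\le NK/4$.

Let $F$ consist of the points doubled in at least $K/2$ rounds. Each round omits fewer than $\delta m$ points, so $|Y\setminus F|\le2\delta m$. Extend a maximal independent subset of $\{v_x\}_{x\in F}$ to a basis drawn from $\{v_x\}_{x\in Y}$. Its determinant is a nonzero integer, and all weights are at least $1$. The Cauchy–Binet formula gives $\log_2\det M\ge(K/2)H_F(\nu t)$. Comparing the two bounds gives (ii).

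The entries of $v_x$ are at most $2^{b\nu t}$ in absolute value. Hence $K$, and the bit lengths of all numbers used, are polynomial in $N,t,\beta,\Lambda$. The quantity $\|u_x\|^2=\omega_xv_x^\top M^{-1}v_x$ is rational and is computed exactly. ∎

**Lemma 14.** *Let $r=H_Y(\nu t)-H_Y(\nu(t-1))$, and fix any weights and any cut. At most $128rm/N$ heavy points $x$ have a heavy point $y$ on the other side of the cut with $|\langle u_x,u_y\rangle|\ge\frac12\|u_x\|\|u_y\|$.*

*Proof.* Write the cut as $(g,\tau)$ and put $z(x)=g(x)-\tau$. Then $\frac12\le|z(x)|\le2^\beta$ on $Y$. Define

$$P(z)=\prod_{j=0}^{\beta}(2^j+z)^{2\Lambda},\qquad Q(z)=P(z)+P(-z),\qquad\chi(z)=\frac{P(z)}{Q(z)}.$$

We have $P\ge0$ and $Q>0$ on $\mathbb R$. If $\frac12\le z\le2^\beta$, every ratio $|2^j-z|/(2^j+z)$ is at most $1$. For a $j$ with $2^{j-1}\le z\le2^j$, it is at most $1/3$. Thus $P(-z)/P(z)\le\sigma$, where $\sigma=9^{-\Lambda}\le1/(32n)$. Since $\chi(-z)=1-\chi(z)$, it follows that

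$$\big|\chi(z(x))-\mathbf 1[z(x)>0]\big|\le\sigma\qquad\text{for all }x\in Y.\tag{1}$$

Both $P(z(x))$ and $Q(z(x))$ are polynomials in $x$ of degree at most $4\Lambda(\beta+1)=\nu$.

Let $U$ be the $m\times N$ matrix with rows $u_x^\top$. Its columns are an orthonormal basis of

$$\mathcal W=\big\{(\sqrt{\omega_x}\,f(x))_{x\in Y}:\deg f\le\nu t\big\}.$$

Consider the subspace

$$\mathcal W'=\big\{(\sqrt{\omega_x}\,Q(z(x))f(x))_{x\in Y}:\deg f\le\nu(t-1)\big\}\subseteq\mathcal W.$$

It has dimension $N-r$, because $Q$ has no real zeros. Multiplying an element of $\mathcal W'$ entrywise by $\chi(z(x))$ replaces $Q$ by $P$, so the product lies in $\mathcal W$. Let $E$ be the diagonal matrix with entries $\mathbf 1[z(x)>0]$. By (1), for every $a\in\mathcal W'$, the vector $Ea$ is within distance $\sigma\|a\|$ of $\mathcal W$.

Put $G=U^\top EU=\sum_{z(x)>0}u_xu_x^\top$. For $\zeta\in\mathbb R^N$,

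$$\operatorname{dist}(EU\zeta,\mathcal W)^2=\|EU\zeta\|^2-\|U^\top EU\zeta\|^2=\zeta^\top(G-G^2)\zeta.$$

This form is at most $\sigma^2\|\zeta\|^2$ on a subspace of codimension $r$. By the Courant–Fischer theorem, at most $r$ eigenvalues $\gamma_j$ of $G$ satisfy $\gamma_j(1-\gamma_j)>\sigma^2$. Call these indices *exceptional*.

Write each $u_x$ in an orthonormal eigenbasis of $G$, and let $u_x^0$ be its restriction to the exceptional coordinates. Since $\sum_xu_xu_x^\top=I_N$,

$$\sum_{x\in Y}\|u_x^0\|^2\le r.\tag{2}$$

If $z(x)>0$, then $u_{x,j}^2\le\gamma_j$. If $z(x)<0$, then $u_{x,j}^2\le1-\gamma_j$. So for $x$ and $y$ on opposite sides, each non-exceptional coordinate contributes at most $\sigma$ to their inner product in absolute value. Hence

$$|\langle u_x,u_y\rangle|\le\|u_x^0\|\,\|u_y\|+N\sigma.$$

If both points are heavy, then $N\sigma\le\lambda/4\le\frac14\|u_x\|\|u_y\|$. Every $x$ described in the lemma therefore has $\|u_x^0\|\ge\frac14\|u_x\|$, and so $\|u_x^0\|^2\ge\lambda/16$. By (2), there are at most $16r/\lambda=128rm/N$ such points. ∎

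**Lemma 15.** *The heavy points can be divided into at most $H_Y(6\Lambda\nu t)$ groups such that $|\langle u_x,u_y\rangle|\ge\frac12\|u_x\|\|u_y\|$ whenever $x$ and $y$ are in the same group.*

*Proof.* Let $c_{xy}$ be the cosine of the angle between $u_x$ and $u_y$, that is,

$$c_{xy}=\frac{v_x^\top M^{-1}v_y}{\sqrt{v_x^\top M^{-1}v_x}\sqrt{v_y^\top M^{-1}v_y}}.$$

Process the heavy points in turn. Assign $x$ to an existing centre $y$ with $c_{xy}^2\ge3/4$ if there is one, and otherwise make $x$ a new centre. This test uses only rational arithmetic. The line through $u_x$ is within $30^\circ$ of the line of its centre, so any two lines in a group are within $60^\circ$ of each other. This gives the required inequality.

Consider the matrix $(c_{xy}^{6\Lambda})$ indexed by the centres. Its diagonal entries are $1$, and its other entries are nonnegative and less than $(3/4)^{3\Lambda}<1/n$. It is strictly diagonally dominant, and hence nonsingular. Rescaling rows and columns shows that $\big((v_x^\top M^{-1}v_y)^{6\Lambda}\big)$ is also nonsingular. Each column of this matrix lists the values of a polynomial in $x$ of degree at most $6\Lambda\nu t$. The number of centres is therefore at most $H_Y(6\Lambda\nu t)$. ∎

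**Proof of Lemma 6.** If $J<2\Lambda$, return the single part $X$. The bound on split parts then exceeds $|X|$, so there is nothing to prove. Otherwise put $\eta=\Lambda/J\le1/2$ and $\delta=1/(4\Lambda)$.

We proceed in phases. Let $X'$ be the set of points not yet assigned to a part. A phase starts with $Y=X'$ and performs the following for $t=J,J-1,\dots,1$.

1. If $H_Y(\nu(t-1))<(1-\eta)H_Y(\nu t)$, go on to the next $t$.
2. Otherwise apply Lemma 13 to $Y$ and $t$. In case (ii), replace $Y$ by $F$ and go on to the next $t$.
3. In case (i), let $S$ be the set of heavy points. Output the groups given by Lemma 15 as parts, and end the phase.

*Every phase reaches step 3.* The set $Y$ never becomes empty. Passing to the next $t$ multiplies the current value of $H_Y(\nu t)$ by at most $1-\eta$. This holds in step 1 by the test, and in step 2 because the value is at least halved. If the phase never reached step 3, we would finish with

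$$1=H_Y(0)\le n(1-\eta)^J\le ne^{-\Lambda}<1.$$

*Number of parts.* Case (ii) halves a quantity that never increases and stays between $1$ and $n$. It therefore occurs fewer than $\Lambda$ times in a phase. At step 3 we have $|Y|\ge(1-2\delta)^\Lambda|X'|\ge|X'|/2$, and so $|S|\ge\delta|Y|\ge|X'|/(8\Lambda)$. After $8\Lambda^2$ phases, at most $ne^{-\Lambda}<1$ points remain. By Lemma 15, each phase outputs at most $H_X(6\Lambda\nu J)$ parts.

*Split parts.* Fix a cut and a phase. Each point in a split part has a point of the same part on the other side of the cut. By Lemma 15, it is among the points counted in Lemma 14. At step 3 we have $r\le\eta N$, so the split parts of this phase contain at most

$$128\eta|Y|\le\frac{128\eta}{\delta}|S|=\frac{512\Lambda^2}{J}|S|$$

points. The sets $S$ of the different phases partition $X$. Summing over phases and using $J+1\le2J$ gives the stated bound.

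*Running time.* A monomial basis for degree $j+1$ on $Y$ can be selected from the products of a basis for degree $j$ with $1$ and the $d$ coordinates. This gives $(d+1)H_Y(j)$ candidates. Each is tested for independence from those already selected by computing a Gram determinant, in time $|Y|\cdot\operatorname{poly}(H_Y(j+1),j+1,\beta,\Lambda)$. We need degrees up to $\nu J$. All ranks, and the number of centres in each phase, are at most $H_X(6\Lambda\nu J)$. Together with Lemma 13, this gives the claimed time. ∎

**Proof of Theorem 7.** Consider one pass through the loop of Algorithm 1, and let $m=|X|\ge2$. The function $H_X$ is nondecreasing and eventually equals $m>R$, so $J$ is well defined. By its maximality and algebraic growth,

$$R<8\Lambda^2H_X\big(6\Lambda\nu(J+1)\big)\le\big(48A\Lambda^3\nu(J+1)\big)^{d'}.$$

Since $\nu=O(\beta\Lambda)$, the fraction in Lemma 6 satisfies

$$\alpha:=\frac{1024\Lambda^2}{J+1}\le CA\beta\Lambda^6R^{-1/d'}.$$

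Hilbert functions do not increase on passing to subsets. Every call to PARTITION in this pass therefore returns at most $R$ parts, and after $L$ rounds there are at most $R^L=m/2$ parts. In particular, the loop makes at most $\Lambda$ passes.

Fix a cut. A part can be split only if the part it came from is split. By induction, after $L$ rounds the split parts contain at most

$$\alpha^Lm\le(CA\beta\Lambda^6)^L(m/2)^{-1/d'}m\le2(CA\beta\Lambda^6)^Ln^{1-1/d'}$$

points. Each edge added in this pass lies within a part, and each part receives fewer edges than it has points. The same bound thus holds for the number of new edges that the cut splits.

Every point except the last survivor is joined, when it leaves $X$, to exactly one point that remains. So $T$ is a spanning tree. The tree paths between consecutive vertices of a preorder traversal use each edge at most twice in total. If a consecutive pair is split, some edge on its path is split. Hence the ordering has at most twice as many split pairs as $T$ has split edges. Summing over the passes proves the theorem. ∎

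**Proof of Theorem 8.** The ordering does not depend on the multipliers. Apply Theorem 3(a) to $g_q$, and bound $\kappa(g_q)$ by Theorem 7. ∎

**Proof of Theorem 9.** If $H_X(j+1)=H_X(j)$, the polynomials of degree at most $j$ on $X$ are closed under multiplication by the coordinates. They then include all functions on $X$. So $H_X$ increases strictly until it reaches $|X|$.

To find $J$, we build monomial bases degree by degree and stop as soon as a basis has more than $R$ elements. This takes at most $R+1$ degrees, and it also shows that $J\le R$. By Lemma 6, each round of partitioning takes total time $dn\cdot\operatorname{poly}(R,\beta,\Lambda)$, where $R\le n^{1/L}$. There are at most $L\Lambda$ rounds.

The sketches of the leaves take $O(dn\ell)$ arithmetic operations. Each sketch of an internal node is the sum of the corresponding sketches of its children and one term for the pair that joins them. There are $O(n/\ell)$ nodes, each storing $O(d\ell)$ words. ∎

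**Proof of Theorem 10.** Suppose the last complete rebuild took place at size $n_0$. We rebuild again after $\lceil n_0/2\rceil$ updates, so $n=\Theta(n_0)$ throughout. These rebuilds cost $\tilde O(dn^{c/L})$ amortized time per update. Datasets of constant size are handled by scanning.

Points inserted since the last rebuild are kept in $O(\Lambda)$ further blocks, each with its own index. Block $i$ has capacity $2^i$. An insertion finds the first unused block $i$ and builds it from the new point and the surviving points of blocks $0,\dots,i-1$, which become unused. Block $i$ is built at most once per $2^i$ insertions, so Theorem 9 gives the amortized bound. The sizes of the current blocks at their times of construction sum to $O(n)$, which gives the space bound. Each block is built from a subset of the dataset at that time, so Theorem 7 applies to it.

To delete a point, we locate it through a balanced search tree on the points and remove it from its leaf. Removing a point from an ordering cannot increase any crossing number. We recompute the sketches of the leaf with fresh multipliers. We then recompute each ancestor from its children, using fresh multipliers for the joining pair and ignoring empty children. This takes time $\tilde O(d)$. Afterwards, each sketch is again a sum over the consecutive pairs of its node with independent multipliers. Since the operations do not depend on the multipliers, Lemma 1 applies at each query. We use it with failure probability $\epsilon/O(\Lambda)$ per block.

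A query first scans the blocks that are too small to have sketches. It then runs Algorithm 2 with the roots of all other blocks in one queue, skipping empty nodes. The proof of Theorem 3(a) applies, with $\kappa(g)$ replaced by the sum of the crossing numbers of the $O(\Lambda)$ blocks. ∎

**Proof of Theorem 11.** For a query $q$, let $s(q)$ be the $k$-th smallest value of $g_q$, and define

$$\rho_q(x,y)=\big|\psi_{s(q)}(g_q(x))-\psi_{s(q)}(g_q(y))\big|\in[0,2(\beta+1)].$$

Then $\rho=\mathbb E_{q\sim\mu}\rho_q$ is a pseudometric on $D$. The $\rho$-length of an ordering is the mean of $\operatorname{LV}(s(q))$. By Lemma 2, some ordering has $\rho$-length at most $2(\beta+1)\kappa^*$.

Let $\hat\rho$ be the average of $\rho_q$ over $O(n\beta\log(n/\epsilon))$ sampled queries, computed by exhaustive search to additive accuracy $1/(2n)$. By Bernstein's inequality and a union bound, with probability at least $1-\epsilon$ every pair satisfies

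$$\tfrac12\rho(x,y)-\tfrac1n\le\hat\rho(x,y)\le2\rho(x,y)+\tfrac1n.$$

A minimum spanning tree for $\hat\rho$ then has $\hat\rho$-length at most $4(\beta+1)\kappa^*+1$, and hence $\rho$-length at most $8(\beta+1)\kappa^*+4$. By the triangle inequality, its preorder traversal is at most twice as long. For this ordering, $\mathbb E_{q\sim\mu}\operatorname{LV}(s(q))=O(\beta\kappa^*+1)$. Substituting into Theorem 3(a) completes the proof. ∎
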